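\documentclass[]{article}

\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{\textbf{\Large A short proof of the fractional Zakai equation,\\ in corrected form}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-10mm}

\begin{abstract}
We consider nonlinear filtering with bounded smooth coefficients and independent Brownian noises, when the state and the observation are time-changed by the same independent inverse stable subordinator. The main theorem of the 2013 preprint of Umarov, Daum and Nelson gives a fractional Zakai equation and an integral representation for the unnormalized filter. As printed, both formulas are false in general. We prove that both hold after averaging over the time change, and that the filter itself solves a time-changed Zakai equation. Uniqueness holds among continuous adapted measure-valued processes for the latter equation. For the averaged equation it holds among time changes of processes that are adapted to the classical observation and satisfy an exponential moment bound. The fractional part of the proof is a single computation at an exponential time.
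\end{abstract}

\section{Introduction}

A filtering problem consists of a hidden \textit{state process} $Y_\tau\in\R^n$ and an \textit{observation process} $Z_\tau\in\R^m$, given by
\begin{equation}\label{classical}
dY_\tau=b(Y_\tau)d\tau+\sigma(Y_\tau)dB_\tau,\qquad dZ_\tau=h(Y_\tau)d\tau+dW_\tau,
\end{equation}
with $Y_0=X_0$ and $Z_0=0$. Throughout, $b,\sigma,h$ are bounded and smooth, and $X_0$ and the Brownian motions $B,W$ are independent. One seeks the law of $Y_\tau$ given $\cZ_\tau=\sigma(Z_s:s\le\tau)$.

Kalman and Bucy \cite{KB} solved the linear problem. Kushner \cite{Kushner} and Fujisaki, Kallianpur and Kunita \cite{FKK} found nonlinear equations for the conditional law in general. Zakai \cite{Zakai} showed that this law is the normalization of a random measure $p_\tau$ which obeys the linear equation
\begin{equation}\label{zakai}
p_\tau(f)=p_0(f)+\int_0^\tau p_s(Af)\,ds+\int_0^\tau p_s(hf)\cdot dZ_s .
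\end{equation}
Here $p_0$ is the law of $X_0$, the dot denotes summation over the $m$ components, and
\[
Af=\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_jf+b\cdot\nabla f,\qquad a=\sigma\sigma^{\mathsf T}.
\]

Umarov, Daum and Nelson \cite{UDN13} run the model on an independent random clock $T_t$, the inverse of a stable subordinator of index $\beta\in(0,1)$:
\begin{equation}\label{model}
dX_t=b(X_t)dT_t+\sigma(X_t)dB_{T_t},\qquad dV_t=h(X_t)dT_t+dW_{T_t},\quad V_0=0.
\end{equation}
Their main result \cite[Theorem 3.1]{UDN13} asserts that the unnormalized filter $\phi_t$ of this model satisfies
\begin{equation}\label{printed}
\phi_t(f)=p_0(f)+J^\beta\phi_t(Af)+\int_0^t\phi_s(hf)\cdot dZ_{T_s},
\end{equation}
and that this equation has the unique solution
\begin{equation}\label{printedrep}
\phi_t(f)=\int_0^\infty g_t(\tau)p_\tau(f)\,d\tau .
\end{equation}
In these formulas $g_t$ is the density of $T_t$, and
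\[
J^\beta u(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}u(s)\,ds .
\]

\textit{This statement is false as printed.} The clock is the quadratic variation of each component of $V$, so the observer knows it. For example, let $n=m=1$, $b=h=0$, $\sigma=1$, and let $X_0$ be standard normal. Then $\phi_t(\cos)=e^{-(1+T_t)/2}$ is random. However, the right side of \eqref{printedrep} is deterministic, and so is the only solution of \eqref{printed}, which now reads $u=e^{-1/2}-\frac12J^\beta u$. Proposition \ref{false} shows that both formulas fail whenever $p_0(Af)\neq0$.

In this paper we prove a corrected theorem, with no added hypothesis on the model. The filter is $\phi_t=p_{T_t}$. It satisfies \eqref{printed} with $\int_0^t\phi_s(Af)dT_s$ in place of the fractional integral. Formulas \eqref{printed} and \eqref{printedrep} themselves hold once their two sides are averaged over the clock. Each of the two equations has a unique solution in a class specified in Theorem \ref{main}.

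The argument in \cite{UDN13} uses the boundary behavior of $g_t$, a distributional fractional equation for $g_t$, and an integration by parts; it does not address uniqueness. We replace those tools by one fact: at an independent exponential time of rate $\lambda$, the clock is exponential of rate $\lambda^\beta$. Consequently averaging over the clock is injective and turns ordinary integration into $J^\beta$. The averaged equation is therefore \textit{equivalent} to \eqref{zakai}, and its derivation and its uniqueness come from the same identity. The appendix proves the classical facts about \eqref{zakai}, so no theorem of filtering theory is assumed.

The closest earlier works are the journal version \cite{UDN14} of \cite{UDN13} and its sequel \cite{UDN18}, which also treats existence and uniqueness. We could consult only their abstracts. As we recall them, they already separate the equation with $dT_s$ from a fractional equation for the average, of the kind in Theorem \ref{explicit}. We therefore claim neither equation as new. The exponential-time fact is known: see Meerschaert, Nane and Vellaisamy \cite{MNV} and Alexander and Lawley \cite[Corollary 4]{AL}. It is the probabilistic form of the Laplace transform of $g_t$, on which the subordination method of Baeumer and Meerschaert \cite{BM} rests. Chen \cite{Chen} treats deterministic equations with general clocks and proves uniqueness by Laplace transform. For the reduction of \eqref{model} to \eqref{classical} see Kobayashi \cite{Kob} and Hahn, Kobayashi and Umarov \cite{HKU}.

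The recent time-fractional Kalman filter of \cite{DMOA} concerns a different model, in which a fractional derivative acts on the state itself and there is no random clock.

\section{Classical and time-changed filtering problems}

\textit{2.1. The classical problem.}
Let $D$ be a subordinator with $Ee^{-\lambda D_\tau}=e^{-\tau\lambda^\beta}$, independent of $(X_0,B,W)$. On the canonical space of $(X_0,B,Z,D)$, the reference measure $P_0$ is the product measure under which $Z$ is a Brownian motion and $X_0,B,D$ keep their laws. By Girsanov's theorem, on $\cG_\tau=\sigma(X_0,D,B_s,Z_s:s\le\tau)$ the original measure $P$ has $P_0$-density\footnote{Formula (3.5) of \cite{UDN13} conditions this density on $\cZ_\tau$, but the representation of $\Lambda$ given and used there is the present one. The two readings agree for constant $h$, so the example in the Introduction applies to both.}
\[
\Lambda_\tau=\exp\Big\{\int_0^\tau h(Y_s)\cdot dZ_s-\frac12\int_0^\tau|h(Y_s)|^2ds\Big\}.
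\]
We work under $P_0$, write $\hat E$ for its expectation, and complete all filtrations. Put $\cH_\tau=\cZ_\tau\vee\sigma(D)$.

A \textit{measure-valued process} will mean a weakly continuous process of finite nonnegative measures on $\R^n$. Equations for such a process are required for every $f\in C_b^2(\R^n)$. If $q$ is measure-valued and $\cH_\tau$-adapted, its \textit{defect} in \eqref{zakai} is
\[
R^q_\tau(f)=q_\tau(f)-p_0(f)-\int_0^\tau q_s(Af)\,ds-\int_0^\tau q_s(hf)\cdot dZ_s .
\]
We call $q$ \textit{admissible} if it is $\cZ_\tau$-adapted and, for some $C>0$ and all $\tau$,
\begin{equation}\label{moment}
\hat E\sup_{s\le\tau}q_s(1)^2\le Ce^{C\tau}.
\end{equation}

\begin{lemma}\label{lemzakai}
The classical filter $p_\tau(f)=\hat E[f(Y_\tau)\Lambda_\tau|\cZ_\tau]$ has an admissible version, obtained by integrating $f(Y_\tau)\Lambda_\tau$ over $Y$ with $Z$ fixed. An $\cH_\tau$-adapted measure-valued process $q$ satisfies $R^q=0$ if and only if $q=p$.
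\end{lemma}

This lemma is classical and involves no time change. Its proof is in the appendix.

\bigskip

\textit{2.2. The time change.}
The paths of $D$ are strictly increasing and unbounded. Hence $T_t=\min\{\tau:D_\tau\ge t\}$ is continuous, maps $[0,\infty)$ onto itself, and equals $\tau$ exactly on $[D_{\tau-},D_\tau]$. Also, $T_t>\tau$ if and only if $t>D_\tau$.

If $H$ is a continuous $\cG_\tau$-adapted process and $M$ is a continuous $\cG_\tau$-semimartingale, then
\begin{equation}\label{change}
\int_0^tH_{T_s}\,dM_{T_s}=\int_0^{T_t}H_s\,dM_s .
\end{equation}
Indeed, a Riemann sum for the left side along $(t_j)$ is a Riemann sum for the right side along the $\cG_0$-measurable partition $(T_{t_j})$, and the two meshes tend to zero together. Thus $(Y_T,Z_T)$ solves \eqref{model}. The coefficients are locally Lipschitz, so the solution is unique, and
\[
X_t=Y_{T_t},\qquad V_t=Z_{T_t}.
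\]

We also use an elementary measurability rule. If a continuous process $U$ is adapted to the filtration of a continuous process $M$, and $\theta$ is a finite random time, then
\begin{equation}\label{stopped}
U_\theta\ \text{ is a.s.\ a measurable function of }\ (\theta,\,M_{\cdot\wedge\theta}).
\end{equation}
To see this, round $\theta$ down to a grid and let the mesh tend to zero.

For a function $u$ on $[0,\infty)$ write
\[
\bar u(t)=E\,u(T_t)=\int_0^\infty g_t(\tau)u(\tau)\,d\tau,\qquad Ju(\tau)=\int_0^\tau u(s)\,ds .
\]

\begin{lemma}\label{lemclock}
Let $u$ be continuous, with $|u(\tau)|\le Ce^{C\tau}$ for some $C>0$. Then $\bar u$ is finite and continuous, and
\begin{enumerate}
\item[$(a)$] $\overline{Ju}=J^\beta\bar u$;
\item[$(b)$] $\bar u=0$ only if $u=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be exponential of rate $\lambda$ and independent of $D$. Then
\[
P(T_S>\tau)=P(S>D_\tau)=Ee^{-\lambda D_\tau}=e^{-\lambda^\beta\tau}.
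\]
Computing $E\,u(T_S)$ in two ways, we get for $\lambda^\beta>C$
\begin{equation}\label{laplace}
\int_0^\infty\lambda e^{-\lambda t}\,\bar u(t)\,dt=\int_0^\infty\lambda^\beta e^{-\lambda^\beta\tau}u(\tau)\,d\tau .
\end{equation}
The case $u=e^{C\tau}$ shows that the nondecreasing function $Ee^{CT_t}$ is finite. By dominated convergence, $\bar u$ is then finite and continuous in general. Replacing $u$ by $Ju$ divides the right side of \eqref{laplace} by $\lambda^\beta$. Replacing $\bar u$ by $J^\beta\bar u$ does the same to the left side. Both claims now follow from the uniqueness of Laplace transforms.
\end{proof}

\section{Fractional Zakai equation. Main results}

We collect the standing assumptions under the labels used in \cite{UDN13}:
\begin{enumerate}
\item[(C1)] $b$, $\sigma$ and $h$ are bounded and of class $C^\infty$;
\item[(C2)] $T$, $B$ and $W$ are independent;
\item[(C3)] $X_0$ is independent of $(T,B,W)$.
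\end{enumerate}
We do not need the smooth, rapidly decreasing initial density assumed there. We assume neither ellipticity nor bounds on derivatives.

Let $\cV_t=\sigma(V_s:s\le t)$. For a function of $(Z,T)$, let $E_T$ denote its average over the clock $T$ with the path $Z$ fixed.

\begin{theorem}\label{main}
Assume (C1)--(C3) and let $\phi_t(f)=\hat E[f(X_t)\Lambda_{T_t}|\cV_t]$.
\begin{enumerate}
\item[$(a)$] We have $\phi_t=p_{T_t}$, and this is the only $\cV_t$-adapted measure-valued solution of
\begin{equation}\label{pathwise}
\phi_t(f)=p_0(f)+\int_0^t\phi_s(Af)\,dT_s+\int_0^t\phi_s(hf)\cdot dZ_{T_s}.
\end{equation}
\item[$(b)$] The filter satisfies \eqref{printed} and \eqref{printedrep} after averaging over the clock:
\begin{align}
E_T\phi_t(f)&=p_0(f)+J^\beta E_T\phi_t(Af)+E_T\int_0^t\phi_s(hf)\cdot dZ_{T_s},\label{averaged}\\
E_T\phi_t(f)&=\int_0^\infty g_t(\tau)p_\tau(f)\,d\tau .\label{rep}
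\end{align}
It is the only solution of \eqref{averaged} of the form $q_{T_t}$ with $q$ admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The filter.} The first component of $V=Z_T$ has quadratic variation $T$, so $T$ is $\cV_t$-adapted. Hence $D_\tau\wedge t=\int_0^t1_{\{T_s\le\tau\}}ds$ and $Z_{\tau\wedge T_t}=V_{D_\tau\wedge t}$ are $\cV_t$-measurable. By \eqref{stopped}, so is $p_{T_t}(f)$. Since $Y,Z,T$ are independent,
\[
\hat E[f(Y_{T_t})\Lambda_{T_t}\,|\,Z,T]=p_{T_t}(f).
\]
Conditioning on $\cV_t\subset\sigma(Z,T)$ gives $\phi_t=p_{T_t}$, and applying $E_T$ gives \eqref{rep}.

\smallskip
\textit{Equation \eqref{pathwise}.} Let $q$ be measure-valued and $\cH_\tau$-adapted, and substitute $q_{T_t}$ in \eqref{pathwise}. By \eqref{change}, the two sides differ by $R^q_{T_t}(f)$. Since $T$ is onto, $q_T$ is a solution exactly when $R^q=0$. By Lemma \ref{lemzakai} this means $q=p$.

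Every $\cV_t$-adapted solution $\psi$ has this form. Indeed, on the intervals $[D_{\tau-},D_\tau]$ the drift in \eqref{pathwise} and the bracket of the stochastic integral are constant, so $\psi$ is constant there. Thus $q_\tau=\psi_{D_\tau}$ is continuous and $\psi=q_T$. It is $\cH_\tau$-adapted by \eqref{stopped}, because $V_{s\wedge D_\tau}=Z_{T_s\wedge\tau}$.

\smallskip
\textit{Equation \eqref{averaged}.} Let $q$ be admissible, and let $U$ be any of the processes $q(f)$, $q(Af)$ and $\int_0^\cdot q_s(hf)\cdot dZ_s$. By \eqref{moment} and Doob's inequality, $\sum_{j\ge1}e^{-Kj}\sup_{s\le j}U_s^2$ has finite mean for large $K$. So almost every path of $U$ satisfies the hypothesis of Lemma \ref{lemclock}. As $U$ depends only on $Z$, we have $E_TU_{T_t}=\bar U(t)$.

Now substitute $q_{T_t}$ in \eqref{averaged}. By \eqref{change} and Lemma \ref{lemclock}$(a)$, the two sides differ by
\[
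\overline{R^q(f)}\,(t).
\]
By Lemma \ref{lemclock}$(b)$, this vanishes for all $t$ and $f$ exactly when $R^q=0$. Again this means $q=p$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(1)] Uniqueness in $(b)$ needs some restriction on the form of the solution. If $h=0$, both $\phi$ and the deterministic process $E_T\phi$ solve \eqref{averaged}.
\item[(2)] Regard $\phi_t$ as a generalized function $\Phi(t,x)$. Then \eqref{pathwise} takes the adjoint form $d\Phi=A^*\Phi\,dT_t+\Phi\,h\cdot dV_t$.
\item[(3)] The average $E_T\phi_t$ involves the whole path of $Z$, so in general it is not $\cV_t$-measurable.
\end{itemize}
\end{remark}

The last term of \eqref{averaged} is also a fractional integral. To show this we use three standard facts, none of which was needed above \cite{MLP,Sato}: $T_t$ has the law of $t^\beta T_1$; the density $g_1$, which is the Wright function $M_\beta$, is bounded; and its support is $[0,\infty)$.

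\begin{theorem}\label{explicit}
Assume (C1)--(C3), and for $t>0$ put
\[
\Pi_t(f)=\int_0^\infty g_t(\tau)p_\tau(f)\,d\tau,\qquad
\Xi_t(f)=\int_0^\infty g_t(\tau)p_\tau(hf)\cdot dZ_\tau .
\]
Then, for every $t>0$ and $f\in C_b^2(\R^n)$, almost surely
\[
\Pi_t(f)=p_0(f)+J^\beta\big[\Pi(Af)+\Xi(f)\big](t).
\]
\end{theorem}

\begin{proof}
By \eqref{moment}, $I(k)=\int_0^\infty k(\tau)p_\tau(hf)\cdot dZ_\tau$ is a bounded linear map from $L^2(e^{C\tau}d\tau)$ to $L^2(P_0)$. Lemma \ref{lemclock}$(a)$, applied to all compactly supported $u$, says that $P(T_t>\tau)=J^\beta_tg_t(\tau)$ for almost every $\tau$. Hence the last term of \eqref{averaged} equals
\[
\int_0^\infty g_t(r)\,I(1_{[0,r)})\,dr=I\big(P(T_t>\cdot)\big)=I(J^\beta_tg_t)=J^\beta_tI(g_t).
\]
Here $I$ commutes with both integrals because they are Bochner integrals in $L^2(e^{C\tau}d\tau)$. Indeed, $\|1_{[0,r)}\|^2\le e^{Cr}/C$, and $\|g_s\|^2\le s^{-\beta}\|g_1\|_\infty Ee^{CT_t}$ for $s\le t$.
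\end{proof}

Finally we show that the averaging in Theorem \ref{main}$(b)$ cannot be omitted.

\begin{proposition}\label{false}
Assume (C1)--(C3).
\begin{enumerate}
\item[$(a)$] If $f\in C_b^2(\R^n)$ and $p_0(Af)\ne0$, then the filter satisfies neither \eqref{printed} nor \eqref{printedrep} for this $f$.
\item[$(b)$] If $m=1$ and $h\equiv1$, then no $\cV_t$-adapted measure-valued solution of \eqref{printed} is given by \eqref{printedrep}.
\end{enumerate}
\end{proposition}

\begin{proof}
$(a)$ Equations \eqref{printed} and \eqref{pathwise} together would give $\int_0^t\phi_s(Af)dT_s=J^\beta\phi_t(Af)$. As $t\to0$, the two sides are asymptotic to $p_0(Af)T_t$ and $p_0(Af)t^\beta/\Gamma(1+\beta)$. So $T_t/t^\beta$ would tend to a constant, although it has density $g_1$ for every $t$.

Formula \eqref{printedrep} would make $p_{T_t}(f)$ a function of $Z$ alone. Since $T_t$ is independent of $Z$ and has support $[0,\infty)$, the process $p_\tau(f)$ would be constant in $\tau$. Its finite variation part $\int_0^\tau p_s(Af)ds$ would then vanish, which forces $p_0(Af)=0$.

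$(b)$ For $f=1$, a solution $\psi$ of \eqref{printed} satisfies $d\psi_t(1)=\psi_t(1)dV_t$. Hence $\psi_t(1)=e^{V_t-T_t/2}=p_{T_t}(1)$. As in $(a)$, formula \eqref{printedrep} would make $p_\tau(1)=e^{Z_\tau-\tau/2}$ constant in $\tau$, which it is not.
\end{proof}

The error in \cite{UDN13} enters at formula (3.11) there, which identifies $p_{T_t}$ with its average. Formula (3.13) there then averages the drift but not the stochastic integral.

\appendix

\section{Proof of Lemma \ref{lemzakai}}

Existence follows the usual reference measure argument \cite{Zakai,BC}. For uniqueness we test against exponentials of the observation, following Bensoussan \cite{Ben} (see also \cite[Chapter 4]{BC}). We add a cutoff, because (C1) does not bound derivatives. Other approaches and more general settings are in \cite{KO,BKK,CP,XXY}.

\medskip
\textit{Existence.} We have $d\Lambda=\Lambda h(Y)\cdot dZ$ and $\hat E\sup_{s\le\tau}\Lambda_s^2\le4e^{\|h\|_\infty^2\tau}$. Define $p_\tau(f)$ by integrating $f(Y_\tau)\Lambda_\tau$ over $Y$ with $Z$ fixed. By independence, this is the conditional expectation given either $\cZ_\tau$ or the whole path $Z$. Dominated convergence gives weak continuity, and Jensen's inequality gives \eqref{moment}. By It\^o's formula,
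\[
d\big(f(Y)\Lambda\big)=\Lambda\,Af(Y)\,d\tau+\Lambda\,(hf)(Y)\cdot dZ+\Lambda\,(\sigma^{\mathsf T}\nabla f)(Y)\cdot dB .
\]
Conditioning on $Z$ passes under the $d\tau$ and $dZ$ integrals and annihilates the $dB$ integral. For the stochastic integrals this is clear for simple adapted integrands, and it extends by the It\^o isometry. Thus $R^p=0$.

\medskip
\textit{A resolvent estimate.} Let $\lambda>0$, and let $c$ be a bounded smooth complex function with $\operatorname{Re}c\le0$. We claim that, for a finite complex measure $\nu$,
\begin{equation}\label{resolvent}
\nu\big((A+c)f\big)=\lambda\nu(f)\ \text{ for all } f\in C_c^2(\R^n)\quad\Longrightarrow\quad\nu=0 .
\end{equation}

We use the backward Kolmogorov equation in the following form \cite[Section 2.9]{Krylov}. Let $\zeta^x$ solve an It\^o equation, possibly degenerate, with generator $L_0$ and initial point $x$. Suppose that its coefficients, $\kappa$ and $f$ are smooth and bounded together with all derivatives. Then
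\[
v_s(x)=E\Big[f(\zeta_s^x)\exp\int_0^s\kappa(\zeta_r^x)\,dr\Big]
\]
is of class $C^{1,2}$, and $\partial_sv=(L_0+\kappa)v$. Complex $\kappa$ reduces to real $\kappa$: add a coordinate $y$ with $dy=\operatorname{Im}\kappa(\zeta)\,ds$ and use the initial function $f(x)e^{iy}$.

Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi(0)=1$, and put $\eta(x)=\chi(\varepsilon x)^2$. Since $a$ and $b$ are bounded, $|A\eta|\le\lambda/2$ for small $\varepsilon$. The operator
\[
v\mapsto(A+c)(\eta v)=\eta Av+(a\nabla\eta)\cdot\nabla v+(A\eta+c\eta)v
\]
has the form $L_0+\kappa$. Its diffusion coefficient $\chi(\varepsilon\,\cdot)\sigma$, its drift $\eta b+a\nabla\eta$ and its potential $\kappa=A\eta+c\eta$ all lie in $C_c^\infty$, and $\operatorname{Re}\kappa\le\lambda/2$. For $f\in C_c^\infty$, the corresponding $v$ therefore satisfies
\[
|v_s|\le e^{\lambda s/2}\|f\|_\infty,\qquad
\frac{d}{ds}\nu(v_s)=\nu\big((A+c)(\eta v_s)\big)=\lambda\nu(\eta v_s).
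\]
Integrating the derivative of $e^{-\lambda s}\nu(v_s)$ over $(0,\infty)$ gives
\[
|\nu(f)|=\Big|\int_0^\infty\lambda e^{-\lambda s}\nu\big((1-\eta)v_s\big)\,ds\Big|
\le2\|f\|_\infty\int(1-\eta)\,d|\nu| .
\]
The right side tends to zero with $\varepsilon$, which proves \eqref{resolvent}.

\medskip
\textit{Uniqueness.} Let $R^q=0$. Then $dq(1)=q(h)\cdot dZ$ and $|q(h)|\le\|h\|_\infty q(1)$. Stopping, Gronwall's inequality and Fatou's lemma give $\hat Eq_\tau(1)^2\le e^{\|h\|_\infty^2\tau}$.

Put $\delta=q-p$. Suppose that $\theta\ge0$, that $\xi$ is bounded and $\cH_\theta$-measurable, and that the measure $\hat E[\xi\delta_\theta]$ is zero. For $r\in\R^m$ and $\tau\ge\theta$ let
\[
\mu_\tau=\hat E\big[\xi e^{ir\cdot(Z_\tau-Z_\theta)}\delta_\tau\big].
\]
The total variation of $\mu_\tau$ grows at most exponentially. It\^o's product rule gives
\[
\mu_\tau(f)=\int_\theta^\tau\mu_s\big((A+c)f\big)\,ds,\qquad c=ir\cdot h-\tfrac12|r|^2,
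\]
since the stochastic integrals have mean zero by the second moment bound. For all large $\lambda$, \eqref{resolvent} applies to $\nu=\int_\theta^\infty e^{-\lambda\tau}\mu_\tau\,d\tau$. Hence $\mu_\tau=0$ for all $\tau\ge\theta$.

Start from $\delta_0=0$ and iterate along a partition $0=\theta_0<\dots<\theta_l=\tau$. It follows that $\delta_\tau(f)$ is orthogonal to every variable
\[
\xi\prod_{j=1}^le^{ir_j\cdot(Z_{\theta_j}-Z_{\theta_{j-1}})},\qquad \xi\ \text{bounded and $\sigma(D)$-measurable}.
\]
By Fourier uniqueness these variables span a dense subspace of $L^2(\cH_\tau)$. Thus $\delta_\tau(f)=0$ almost surely, and $q=p$ by continuity. \qed

\begin{thebibliography}{99}

\bibitem{AL} \textsc{Alexander, A. M.} and \textsc{Lawley, S. D.} (2021). Reaction-subdiffusion equations with species-dependent movement. arXiv:2104.11151.

\bibitem{BM} \textsc{Baeumer, B.} and \textsc{Meerschaert, M. M.} (2001). Stochastic solutions for fractional Cauchy problems. \textit{Fract. Calc. Appl. Anal.} \textbf{4}, 481--500.

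\bibitem{BC} \textsc{Bain, A.} and \textsc{Crisan, D.} (2009). \textit{Fundamentals of Stochastic Filtering.} Springer.

\bibitem{Ben} \textsc{Bensoussan, A.} (1992). \textit{Stochastic Control of Partially Observable Systems.} Cambridge University Press.

\bibitem{BKK} \textsc{Bhatt, A. G., Kallianpur, G.} and \textsc{Karandikar, R. L.} (1995). Uniqueness and robustness of solution of measure-valued equations of nonlinear filtering. \textit{Ann. Probab.} \textbf{23}, 1895--1938.

\bibitem{Chen} \textsc{Chen, Z.-Q.} (2017). Time fractional equations and probabilistic representation. \textit{Chaos Solitons Fractals} \textbf{102}, 168--174.

\bibitem{CP} \textsc{Crisan, D.} and \textsc{Pardoux, E.} (2024). Uniqueness of the solution of the filtering equations in spaces of measures. arXiv:2411.11125.

\bibitem{DMOA} \textsc{Draouil, O., Moulay Hachemi, R. Y., {\O}ksendal, B.} and \textsc{Aliane, A.} (2026). A time-fractional Kalman filter. arXiv:2608.25164.

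\bibitem{FKK} \textsc{Fujisaki, M., Kallianpur, G.} and \textsc{Kunita, H.} (1972). Stochastic differential equations for the nonlinear filtering problem. \textit{Osaka J. Math.} \textbf{9}, 19--40.

\bibitem{HKU} \textsc{Hahn, M., Kobayashi, K.} and \textsc{Umarov, S.} (2012). SDEs driven by a time-changed L\'evy process and their associated time-fractional order pseudo-differential equations. \textit{J. Theoret. Probab.} \textbf{25}, 262--279.

\bibitem{KB} \textsc{Kalman, R. E.} and \textsc{Bucy, R. S.} (1961). New results in linear filtering and prediction theory. \textit{J. Basic Engineering} \textbf{83}, 95--108.

\bibitem{Kob} \textsc{Kobayashi, K.} (2011). Stochastic calculus for a time-changed semimartingale and the associated stochastic differential equations. \textit{J. Theoret. Probab.} \textbf{24}, 789--820.

\bibitem{Krylov} \textsc{Krylov, N. V.} (1980). \textit{Controlled Diffusion Processes.} Springer.

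\bibitem{KO} \textsc{Kurtz, T. G.} and \textsc{Ocone, D. L.} (1988). Unique characterization of conditional distributions in nonlinear filtering. \textit{Ann. Probab.} \textbf{16}, 80--107.

\bibitem{Kushner} \textsc{Kushner, H. J.} (1967). Dynamical equations for optimal nonlinear filtering. \textit{J. Differential Equations} \textbf{3}, 179--190.

\bibitem{MLP} \textsc{Mainardi, F., Luchko, Y.} and \textsc{Pagnini, G.} (2001). The fundamental solution of the space-time fractional diffusion equation. \textit{Fract. Calc. Appl. Anal.} \textbf{4}, 153--192.

\bibitem{MNV} \textsc{Meerschaert, M. M., Nane, E.} and \textsc{Vellaisamy, P.} (2011). The fractional Poisson process and the inverse stable subordinator. \textit{Electron. J. Probab.} \textbf{16}, 1600--1620.

\bibitem{Sato} \textsc{Sato, K.} (1999). \textit{L\'evy Processes and Infinitely Divisible Distributions.} Cambridge University Press.

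\bibitem{UDN13} \textsc{Umarov, S., Daum, F.} and \textsc{Nelson, K.} (2013). Fractional nonlinear filtering problems and their associated fractional Zakai equations. arXiv:1305.2658v1.

\bibitem{UDN14} \textsc{Umarov, S., Daum, F.} and \textsc{Nelson, K.} (2014). Fractional generalizations of filtering problems and their associated fractional Zakai equations. \textit{Fract. Calc. Appl. Anal.} \textbf{17}, 745--764.

\bibitem{UDN18} \textsc{Umarov, S., Daum, F.} and \textsc{Nelson, K.} (2018). Fractional generalizations of Zakai equation and some solution methods. \textit{Fract. Calc. Appl. Anal.} \textbf{21}, 336--353.

\bibitem{XXY} \textsc{Xiong, J., Xu, W.} and \textsc{Yang, Y.} (2026). Uniqueness and stability of nonlinear filtering equations with unbounded random coefficients. arXiv:2609.28985.

\bibitem{Zakai} \textsc{Zakai, M.} (1969). On the optimal filtering of diffusion processes. \textit{Z. Wahrsch. Verw. Gebiete} \textbf{11}, 230--243.

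\end{thebibliography}

\end{document}
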